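# A Square-Root Law for Learning Spectrum Access Policies Through Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated dynamic spectrum access (DSA), users cooperate over a control channel in order to manage their mutual interference. Interference, however, is itself a channel. In this paper, we determine how much control traffic it can replace. We consider a fixed number of users and channels, independent and identically distributed time slots, private $d$-dimensional contexts that do not depend on the actions, and a shared softmax policy. Training takes $T$ slots and $B$ control bits. We study the worst-case error with which a user can learn its value function, and the worst-case throughput loss of the learned policy when all users have the same value function. Up to logarithmic factors, both equal**
$$\sqrt{d\big/\min\{T,\;B/d+\sqrt T\}}.$$
**This holds for even numbers of users and channels, large $d$, and $d^2\le T\le e^{c_0d}$, where $c_0$ is a small constant. Thus, $T$ slots of interference are worth $\sqrt T$ uploaded samples, and the optimal rate without a control channel is $T^{-1/4}$. The upper bound is attained by a non-interactive algorithm that adapts to the unknown interference strength. The lower bound holds for all interactive protocols and shows that interference of intermediate strength is the hardest case.**

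***Index Terms*—Dynamic spectrum access (DSA), federated learning (FL), multi-agent reinforcement learning, implicit communication, minimax lower bounds.**

## I. Introduction

Secondary users who share a band must learn when and where to transmit. Sending their observations to a central learner is expensive, and this has motivated federated designs. In the Fed-MADRL method of Chang, Song, Doan, and Liu [1], each user sees only its own observations and rewards. It trains the readout layer of an echo state network (ESN) and uploads a quantized copy. The authors prove convergence to a stationary point at rate $O(K^{-1/4})$ in $K$ rounds, assuming that each user can estimate the gradient of its own value function.

A user's value depends on how its neighbors react to observations that it never sees. Some information must therefore cross the network before the user can evaluate a policy. The model of [1] provides two routes for it. One is the control channel. The other is the signal-to-interference-plus-noise ratio (SINR): by entering and leaving a neighbor's channel, a user can write a message into that neighbor's rewards. It is natural to ask whether the interference that makes cooperation necessary can also pay for it, and at what exchange rate.

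The limits of communication are well studied when agents act in separate copies of an environment, for example in federated Q-learning [2] and distributed contextual bandits [3]. There, one agent's actions cannot signal to another. The same is true when the coordinates of passively observed samples are split between two parties. In that setting, estimating a correlation to accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-2})$ bits [4], and estimating a $d\times d$ cross-covariance takes $\tilde\Theta(d^2\varepsilon^{-2})$ bits [5]. On the other hand, signaling through interference is an established idea. It has been used to coordinate power control [6], to exchange channel state information [7], and to share statistics in multi-player bandits [8]. Its limits for symmetry breaking under noisy collisions are studied in [9]. To our knowledge, no earlier work gives the minimax cost of learning a policy when both routes are open and the interference strength is unknown.

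The answer comes from a simple balance. Suppose that a neighbor changes a user's mean reward by $\kappa$. Since interference can only lower a rate, ignoring this neighbor costs $O(\kappa)$, however its interference is correlated with the contexts. Alternatively, the neighbor can signal about $\kappa^2$ bits per slot. It can then deliver about $\kappa^2T/d$ contexts, which gives an error of about $d/(\kappa\sqrt T)$. The two costs meet at $\kappa=(d^2/T)^{1/4}$. The main difficulty is to prove that no interactive protocol does better.

Our contributions, for the memoryless model of Section II, are the following. 1) We give an algorithm with which every user of an arbitrary network learns its entire value function, with an error that adapts to the interference strength. 2) For even numbers of users and channels, large $d$, and $d\le T\le e^{c_0d}$, we prove a converse that matches up to logarithmic factors at every interference strength above $\sqrt{d/T}$. It allows arbitrary messages, exploration, and signaling. 3) For $T\ge d^2$, these bounds give the square-root law stated in the abstract. Up to logarithmic factors, a loss of $\varepsilon$ requires either $d^2/\varepsilon^2$ control bits or $d^2/\varepsilon^4$ slots, although the policy has only $O(d)$ weights.

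Sections II and III present the model and the learning problem. Section IV describes the algorithm, and Section V states the results. Section VI discusses their consequences and scope, and Section VII concludes. Table I collects the notation.

**TABLE I: Main notation**

| Notation | Definition |
|---|---|
| $N$, $M$ | Numbers of users and channels |
| $d$ | Context (reservoir) dimension |
| $T$, $B$ | Training slots and total control bits |
| $x^n$, $a^n$, $r^n$ | Context, action, and reward of user $n$ |
| $\kappa_{i,n}$ | Coupling from user $i$ to user $n$ |
| $f^n$, $f$ | Local and joint value functions |
| $\mathcal E$, $\mathcal L$ | Minimax estimation error and throughput loss |

## II. System Model

There are $N\ge2$ users and $M\ge2$ channels. The state $\omega$ of a slot consists of contexts $x^n\in[-1,1]^d$, channel availabilities $q_m\in\{0,1\}$, and gains $G_m^{i,n}\ge0$. Here $G_m^{i,n}$ is the power received by user $n$ from user $i$ on channel $m$, divided by the noise power. The context plays the role of the ESN reservoir state in [1].

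User $n$ observes $x^n$ and selects a channel $a^n$. It then observes its normalized data rate

$$r^n(\omega,a)=\frac{q_{a^n}}{c_{\max}}\log_2\left(1+\frac{G^{n,n}_{a^n}}{1+\sum_{i\ne n}\mathbb 1(a^i=a^n)\,G^{i,n}_{a^n}}\right),\tag{1}$$

where $a=(a^1,\dots,a^N)$ is the action profile and $c_{\max}\ge2$ is fixed.

**Assumption 1.** *The states are independent and identically distributed (i.i.d.) across slots and do not depend on the actions. All rewards lie in $[0,1]$.*

A *network* is a law of $\omega$ that satisfies Assumption 1. It is unknown to the users, and contexts and gains may be arbitrarily correlated within a slot. Let $\mu^n(a)=\mathbb E\,r^n(\omega,a)$. The *coupling* from user $i$ to user $n\neq i$ is

$$\kappa_{i,n}=\max\{|\mu^n(a)-\mu^n(a')|:\ a,a'\text{ differ only in coordinate }i\}.\tag{2}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $N$, $M$, and $c_{\max}$. Their values may change between occurrences.

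## III. Problem Formulation

As in [1], the users share a softmax readout

$$\pi_\theta(m|x)=\frac{e^{\langle\theta_m,x\rangle}}{\sum_{m'}e^{\langle\theta_{m'},x\rangle}},\qquad\theta\in\Theta=[-1,1]^{M\times d}.$$

Let $f^n(\theta)$ be the mean reward of user $n$ when all users follow $\pi_\theta$, and let $f=\frac1N\sum_nf^n$. Under Assumption 1, discounting only rescales these functions. A network is *balanced* if $f^1=\dots=f^N$, as happens when the users are statistically identical.

A *$(T,B)$-protocol* runs for $T$ slots. The users know their indices and may use shared and private randomness. Each user may choose its actions as any function of what it has seen. At any point, users may post bits on a public control channel, up to $B$ bits in total. The posted bits and the shared randomness determine who posts next and when the slot proceeds. An aggregator without data of its own can be simulated by every user, so its broadcasts are free.

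At the end, user 1 uses everything it has seen to output a continuous estimate $\hat f^1$ or a parameter $\hat\theta\in\Theta$. We define

$$\mathcal E(T,B)=\inf_{\text{protocols}}\ \sup_{\text{networks}}\ \mathbb E\sup_{\theta\in\Theta}|\hat f^1(\theta)-f^1(\theta)|,$$

$$\mathcal L(T,B)=\inf_{\text{protocols}}\ \sup_{\text{balanced networks}}\ \mathbb E\Big[\max_\Theta f-f(\hat\theta)\Big].$$

Maximizing $\hat f^1$ shows that $\mathcal L\le2\mathcal E$. Distributing $\hat\theta$ to the other users, to accuracy $O(1/T)$ in value, takes another $O(d\ln(dT))$ bits. We do not count these bits.

## IV. Training Through Interference

A *record* of user $i$ is a pair $(\tilde x^i[t],a^i[t])$, where $\tilde x^i[t]$ is its context rounded to a grid of mesh $1/(dT)$. For $T\ge d$, a record takes $b_0=O(d\ln T)$ bits.

A sender does not know how strongly it affects its neighbors. It therefore transmits its records with every dyadic repetition length, and each receiver selects the length that it can decode. Steps 3 and 4 of Algorithm 1 use $O(\ln T)$ blocks in total. We give them a common length $T'\asymp T/\ln T$ such that they fit into $T/2$ slots, and we set $\delta=\sqrt{\ln T/T'}$.

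---

**Algorithm 1** Value learning through interference.

1. For $\lfloor T/2\rfloor$ slots, all users select channels independently and uniformly. Each stores its records and rewards.
2. Each user posts its first $\min\{\lfloor T/2\rfloor,\lfloor B/(Nb_0)\rfloor\}$ records.
3. Each profile $a$ is played for one block. User $n$ computes its empirical means $\hat\mu^n(a)$ and obtains $\hat\kappa_{i,n}$ from (2).
4. One block is assigned to each user $i$, each pair $(a,a')$ differing only in coordinate $i$, and each $j\in\{0,\dots,\lfloor\log_2T\rfloor\}$. In this block, user $i$ sends as many of its records as fit, in order. It holds $a^i$ for $2^j$ slots to send 0, and $a'^i$ for $2^j$ slots to send 1. The other users play according to $a$.
5. If $\hat\kappa_{i,n}\ge8\delta$, user $n$ selects a pair $(a,a')$ attaining $\hat\kappa_{i,n}$ and the least $j$ with $2^j\ge8\ln T/\hat\kappa_{i,n}^2$. It decodes each bit of that block according to whether its average reward is nearer to $\hat\mu^n(a)$ or to $\hat\mu^n(a')$.
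6. Let $s_i$ be the number of initial records of user $i$ that user $n$ now holds, with $s_n=\lfloor T/2\rfloor$. User $n$ sets $\mathcal S=\{n\}\cup\{i\neq n:s_i\hat\kappa_{i,n}^2\ge d\}$ and $s=\min_{i\in\mathcal S}s_i$. It outputs $\hat f^n=\min\{1,\tilde f_{\mathcal S,s}\}$, where
$$\tilde f_{\mathcal S,s}(\theta)=\frac1s\sum_{t=1}^sr^n[t]\prod_{i\in\mathcal S}M\pi_\theta\big(a^i[t]\,\big|\,\tilde x^i[t]\big).\tag{3}$$

---

Equation (3) is the usual importance-weighted estimate. Step 6 discards a neighbor when ignoring it costs less than relying on the few records that it has delivered.

## V. Performance Analysis

Define $\psi(0)=0$ and, for $\kappa>0$,

$$\psi(\kappa)=\min\left\{\kappa,\ \frac d{\sqrt{B+\kappa^2T}}\right\}.$$

**Theorem 1.** *Let $T\ge d\ge2$ and $B\ge0$. In every network, Algorithm 1 gives each user $n$ an estimate with*

$$\mathbb E\sup_{\theta\in\Theta}|\hat f^n(\theta)-f^n(\theta)|\le C(\ln T)^2\left(\sqrt{\frac dT}+\max_{i\ne n}\psi(\kappa_{i,n})\right).$$

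*Proof.* See Appendix A. □

**Theorem 2.** *Let $N$ and $M$ be even. There are an absolute constant $c_0>0$ and a constant $d_0$, depending only on $M$, such that the following holds for $d\ge d_0$, $d\le T\le e^{c_0d}$, $B\ge0$, and $\kappa\in(0,1]$.*

*There is a finite family of balanced networks in which every user has exactly one interferer, with coupling $\kappa/(4c_{\max}NM)$. For every $(T,B)$-protocol, some network in the family satisfies*

$$\max_\Theta f-f(\hat\theta)\ge\frac c{(\ln T)^{3/2}}\min\left\{\kappa,\ \sqrt{\frac dT}+\frac d{\sqrt{B+\kappa^2T}}\right\}$$

*with probability at least $1/2$.*

*Proof.* See Appendix B. □

**Corollary 1 (Square-root law).** *Let $N$ and $M$ be even, $d\ge d_0$, $d^2\le T\le e^{c_0d}$, and $B\ge0$. Put $\varepsilon^*=\sqrt{d/\min\{T,B/d+\sqrt T\}}$. Then*

$$c(\ln T)^{-3/2}\varepsilon^*\le\mathcal L(T,B)\le2\mathcal E(T,B)\le C(\ln T)^2\varepsilon^*.$$

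*Proof.* See Appendix C. □

**Remark 1.** *For $\kappa\ge\sqrt{d/T}$, Theorems 1 and 2 agree up to logarithmic factors, so they describe each interference strength separately. Take $B=0$ and $T\ge d^2$, and ignore logarithms. The loss is $\sqrt{d/T}$ at $\kappa=\sqrt{d/T}$. It rises to $(d^2/T)^{1/4}$ at $\kappa=(d^2/T)^{1/4}$, and it falls to $d/\sqrt T$ at $\kappa=1$. The hardest neighbors are those strong enough to matter but too weak to be heard quickly.*

**Remark 2.** *The lower bound does not come from biased local gradients. In the networks of Theorem 2, a user's value is symmetric in its own policy and its interferer's policy. At any common $\theta$, twice the local policy gradient is therefore an unbiased estimate of $\nabla f^n(\theta)$. Theorem 2 concerns the throughput gap, and so it is compatible with the stationarity guarantee of [1].*

## VI. Performance Comparison

Table II evaluates Corollary 1 at three control budgets. The second is that of Fed-MADRL, in which $K$ rounds of $b$-bit readout weights use $B=NMdbK$ bits.

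**TABLE II: Minimax loss under the conditions of Corollary 1, up to logarithmic factors**

| Control budget | Best possible worst-case loss |
|---|---|
| None | $(d^2/T)^{1/4}$ |
| $K$ uploads of a $b$-bit readout per user | $\sqrt{d/\min\{T,\,bK+\sqrt T\}}$ |
| $dT$ bits or more | $\sqrt{d/T}$ |

In the worst case, an uploaded readout is worth no more than about $b$ raw samples, whatever the local training and aggregation rules. Moreover, once $T\ge(bK)^2$, the uploads improve the best worst-case guarantee by at most logarithmic factors. If the learner may read the users' channel requests, these count as control traffic and add $NT\lceil\log_2M\rceil$ to $B$.

We note the following limits of the results.

- They are scaling laws. The constant $c_0$ is very small, the constant in Theorem 1 is exponential in $N$, and we do not claim that $\hat f^n$ can be maximized efficiently.
- They concern the best shared policy, which is the objective of [1]. They do not charge for throughput lost during training.
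- Our model is a special case of the general multi-agent formulation in [1], so the lower bound applies to that formulation. Neither theorem covers the particular throughput-history observations simulated in [1], which depend on past actions.

## VII. Conclusion

We have determined, up to logarithmic factors, the exchange rate between training time and control traffic for a shared access policy in memoryless interference networks. In the high-dimensional regime of Corollary 1, $T$ slots replace $\sqrt T$ uploaded samples. Repetition coding over the interference attains this rate, and interaction cannot improve it. Extending the law to action-dependent observations remains open.

## Appendix A: Proof of Theorem 1

The error is at most 1, so we may assume that $T$ is larger than a constant. Fix user $n$.

*Discarded users.* Let $f^n_{\mathcal S}(\theta)$ be the value of user $n$ when the users in $\mathcal S$ follow $\pi_\theta$ and the others act uniformly.

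Fix $i\ne n$, the state $\omega$, and the actions $a^{-i}$ of all users other than $i$. By (1), $r^n$ takes one value $r_{\rm on}$ if $a^i=a^n$, and one value $r_{\rm off}\ge r_{\rm on}$ otherwise. Replacing the policy of user $i$ by any other policy thus changes the value of user $n$ by at most

$$\sum_{a^{-i}}\mathbb E[r_{\rm off}-r_{\rm on}]\le M^{N-1}\kappa_{i,n}.$$

Replacing the policies one at a time gives

$$\sup_\theta|f^n-f^n_{\mathcal S}|\le M^{N-1}\sum_{i\notin\mathcal S}\kappa_{i,n}.\tag{4}$$

*Sampling error.* For fixed $\mathcal S$, $s$, and $\theta$, evaluate (3) on the true records. The summands are independent and lie in $[0,M^N]$. With unrounded contexts, their mean is $f^n_{\mathcal S}(\theta)$.

Changing every entry of $\theta$, or of the contexts, by at most $1/(dT)$ changes a summand by $O(1/T)$. A grid of this mesh in $\Theta$ has at most $(2dT+2)^{Md}$ points. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,

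$$\sup_\theta|\tilde f_{\mathcal S,s}-f^n_{\mathcal S}|\le C\sqrt{d\ln T/s}\quad\text{for all }\mathcal S\ni n\text{ and }1\le s\le T/2.\tag{5}$$

*Decoding.* With probability $1-O(T^{-2})$, all the means in Step 3 are within $\delta$ of the truth. In that case $|\hat\kappa_{i,n}-\kappa_{i,n}|\le2\delta$.

Suppose that $\hat\kappa=\hat\kappa_{i,n}\ge8\delta$. The selected repetition length satisfies $2^j\le16\ln T/\hat\kappa^2\le T'/4$. Each true mean is on the correct side of the decision threshold, at distance at least $\hat\kappa/2-\delta\ge3\hat\kappa/8$. By Hoeffding's inequality, a bit is decoded incorrectly with probability at most $\exp(-2^{j+1}(3\hat\kappa/8)^2)\le T^{-2}$. Hence, with probability $1-O(1/T)$, all decoded bits are correct. We work on the intersection of these events.

*Combining the errors.* Put $e_i=\min\{\hat\kappa_{i,n},\sqrt{d/s_i}\}$, where $d/0=\infty$. If $\kappa_{i,n}<10\delta$, then $e_i\le12\delta\le C\ln T/\sqrt T$.

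Otherwise, $\hat\kappa_{i,n}\ge8\delta$ and $\hat\kappa_{i,n}\asymp\kappa_{i,n}$. Steps 2 and 5 then give $s_i\ge\lfloor y\rfloor$, where

$$y=c\min\left\{T,\ \frac{B+\kappa_{i,n}^2T}{d(\ln T)^3}\right\}.$$

It follows that $e_i\le C\min\{\kappa_{i,n},\sqrt{d/y}\}$. For $y<1$, this holds because $\sqrt{d/y}\ge1\ge\kappa_{i,n}$. In both cases,

$$e_i\le C(\ln T)^{3/2}\big(\sqrt{d/T}+\psi(\kappa_{i,n})\big).$$

By Step 6, $e_i=\sqrt{d/s_i}$ for retained neighbors and $e_i=\hat\kappa_{i,n}$ for discarded ones. Therefore, (4) and (5) bound the error by $C\sqrt{\ln T}\,(\sqrt{d/T}+\max_{i\neq n}e_i)+C\delta$. The failure events add $O(1/T)$ to its expectation. □

## Appendix B: Proof of Theorem 2

We hide a vector $z$ in the cross gains and simulate the network by a two-party protocol on correlated bits. We then show that about $d$ transmitted bits are needed to reveal one nat about those correlated bits.

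We use two published results. The first is due to Hadar, Liu, Polyanskiy, and Shayevitz [4, eq. (10)] and builds on [10]. The second is due to Rao and Yehudayoff [11, Lemma 4]. Numbering refers to the arXiv versions.

**Fact 1.** *Two parties hold $W^1,W^2\in\{\pm1\}^T$ and run an interactive protocol with private randomness and transcript $\Pi$. Under $P$, the coordinate pairs are i.i.d., with uniform marginals and correlation $\rho$. Under $Q$, the inputs are independent and uniform. Then $D(P_\Pi\|Q_\Pi)\le\rho^2I_P(\Pi;W^1,W^2)$.*

**Fact 2.** *Let $\xi$ have law $\nu$ on $\{\pm1\}^d$, let $\alpha\in\mathbb R$, and put $\gamma_j=\min_\pm\nu(\xi_j=\pm1\mid\xi_{<j})$. There are real numbers $\chi_j$, determined by $(\xi_{<j},z_{>j})$, such that for all $z\in\{\pm1\}^d$,*

$$\big|\mathbb E_\nu e^{\mathrm i\alpha\langle z,\xi\rangle}\big|^2\le\mathbb E_\nu\prod_{j=1}^d\big(1-\gamma_j\sin^2(\chi_j+\alpha z_j)\big).$$

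Take $c_0=1/(2\cdot10^6)$, and let $d$, and hence $T$, be large. Set

$$k=200\ln T,\qquad\alpha=\sqrt{k/d},\qquad g_z(\xi)=\sin(\alpha\langle z,\xi\rangle).$$

Then $d^{-1/2}\le\alpha\le1/100$. Periodic functions of a hidden projection are a familiar source of hard learning problems [12].

### A. Two Properties of $g_z$

**Lemma 1.** *Let $V$ be a sum of $d$ independent fair signs. Then $\Gamma:=\mathbb E[\tanh(V/2)\sin(\alpha V)]\ge1/(40\sqrt k)$.*

*Proof.* The identity $\tanh(y/2)=2\int_0^\infty\sin(uy)/\sinh(\pi u)\,du$ gives

$$\Gamma=\int_0^\infty\frac{\cos^d(u-\alpha)-\cos^d(u+\alpha)}{\sinh(\pi u)}\,du.$$

The integrand is nonnegative on $[0,1]$. On $[\alpha,\alpha+d^{-1/2}]$, the numerator is at least $1/2-e^{-2k}\ge1/4$ and the denominator is at most $7\alpha$. This interval contributes at least $1/(28\sqrt k)$.

The integral of $|\cos|^d$ over any interval of length $\pi$ is at most $\sqrt{2\pi/d}$. Also, $\sum_{j\ge0}1/\sinh(\pi+j\pi^2)\le0.1$. The range $u\ge1$ therefore contributes at most $d^{-1/2}\le1/(100\sqrt k)$ in absolute value. □

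The next lemma adapts [11, Theorem 3] to nonuniform weights.

**Lemma 2.** *Let $h:\{\pm1\}^d\to[0,e^{d/100}2^{-d}]$ satisfy $\sum_\xi h(\xi)\le1$. For uniform $z$,*

$$\Pr\Big(\Big|\sum_\xi h(\xi)g_z(\xi)\Big|>1/T\Big)\le2e^{-d/150}.$$

*Proof.* We may assume that $\sum h>1/T$. Then $\nu=h/\sum h$ satisfies $2^d\nu\le e^{d/60}$.

Let $U$ count the coordinates with $\gamma_j<1/4$. Given $\xi_{<j}$, the mean of $(2\nu(\xi_j|\xi_{<j}))^{-1/2}$ is $(\sqrt{\gamma_j}+\sqrt{1-\gamma_j})/\sqrt2$. This is always at most 1, and it is at most $e^{-1/30}$ when $\gamma_j<1/4$. Hence

$$\mathbb E_\nu\big[(2^d\nu(\xi))^{-1/2}e^{U/30}\big]\le1,$$

which gives $\nu(U>d/2)\le e^{-d/120}$.

Fix $\xi$ with $U\le d/2$, and reveal $z_d,\dots,z_1$ in this order. Since $\sin2\alpha\le|\sin(\chi+\alpha)|+|\sin(\chi-\alpha)|$ for all $\chi$, at least one value of $z_j$ gives $\sin^2(\chi_j+\alpha z_j)\ge0.8\alpha^2$. By Hoeffding's inequality, except with probability $e^{-d/16}$, this occurs for at least $d/8$ coordinates with $\gamma_j\ge1/4$. The product in Fact 2 is then at most $e^{-k/40}\le T^{-4}$.

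Thus, the $\nu$-mass on which the product exceeds $T^{-4}$ has mean at most $2e^{-d/120}$ over $z$. By Markov's inequality, this mass is at most $T^{-4}$, except with probability $2T^4e^{-d/120}\le2e^{-d/150}$. Outside this exceptional event, Fact 2 gives $|\mathbb E_\nu g_z|^2\le2T^{-4}\le T^{-2}$. □

### B. The Hard Networks

Let $0<\rho\le\kappa$, to be chosen later. Pair the users as $(1,2),(3,4),\dots$. For $z\in\{\pm1\}^d$, generate each slot as follows.

- All channels are available. The contexts are $x^n=\xi^n/2$, with the $\xi^n$ independent and uniform on $\{\pm1\}^d$.
- Each user independently draws a direct gain uniformly from $\{1,3\}$. This gain is the same on all channels.
- A victim $n$ and a channel $m$ are drawn uniformly. Let $i$ be the victim's partner. If the victim's direct gain is 3, then $G_m^{i,n}=2$ with probability $(\kappa-\rho g_z(\xi^i)g_z(\xi^n))/2$. All other cross gains are zero.

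Every rate is 1 or 2 bits, so each reward has the form $(3+R)/(2c_{\max})$ with $R=\pm1$. For users other than the victim, the signs $R$ are independent and fair. Write $\phi^i=\mathbb 1(a^i=m)$ and $\phi^n=\mathbb 1(a^n=m)$. The victim's sign has conditional mean

$$\tfrac12\big[-\kappa\,\phi^i\phi^n+\rho\,\phi^ig_z(\xi^i)\,\phi^ng_z(\xi^n)\big].\tag{6}$$

Since $\mathbb Eg_z=0$, the couplings are as stated in the theorem. For a shared policy $\pi$, put $p_m=\mathbb E\,\pi(m|\xi/2)$ and $v_m=\mathbb E[\pi(m|\xi/2)g_z(\xi)]$. Every user has the value

$$\frac3{2c_{\max}}+\frac1{4c_{\max}NM}\sum_m(\rho v_m^2-\kappa p_m^2).$$

Consider the readout with $M/2$ rows equal to $z$ and $M/2$ rows equal to $-z$. Its probabilities are $(1\pm\tanh(\langle z,\xi\rangle/2))/M$, so $p_m=1/M$ and $|v_m|=\Gamma/M$. Every policy has $\sum_mp_m^2\ge1/M$.

Call an output *successful* if $\max_m|v_m|>1/T$. By Lemma 1, every unsuccessful output satisfies

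$$\max_\Theta f-f(\hat\theta)\ge c\rho/\ln T.\tag{7}$$

It remains to choose $\rho$ so that, for uniform $z$, success has probability at most $1/2$.

### C. A Two-Party Simulation

Assign the odd users to party 1 and the even users to party 2. The *active pair* of a slot consists of the victim and its partner. A fair coin labels each slot as a *signal slot* or a *pad slot*.

Condition on the protocol's randomness, the labels, the victims and channels, the contexts outside the active pairs, the signs of the non-victims, and one spare fair sign per slot. These variables are independent of $z$. All bounds below hold for each of their values.

Both parties know $z$, although the users that they simulate do not. Party $\ell$ holds an input $W^\ell\in\{\pm1\}^T$. In slot $t$, it privately draws the vector $\xi_t^\ell$ of its active user. It runs its users and writes their control bits on a common board. Let $\phi_t^\ell$ indicate whether its active user selects the slot's channel $m$. The victim's sign is produced as follows.

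- In a signal slot, the interferer's party $\ell$ posts a sign $\sigma_t$ with mean $-\kappa\phi_t^\ell$. The victim receives $\sigma_t$ if its own indicator is 1, and the spare sign otherwise.
- In a pad slot, each party draws a sign $Y_t^\ell$ with mean $\phi_t^\ell g_z(\xi_t^\ell)$ and posts $D_t^\ell=Y_t^\ell W_t^\ell$. The victim receives $D_t^1D_t^2$.

Let $P_z$ and $Q_z$ be the resulting laws under the two input distributions of Fact 1. Under $P_z$, averaging over the label gives (6), so the simulation is exact. The board contains at most $B+2T$ bits.

Under $Q_z$, the $D_t^\ell$ are fair coins. We may therefore generate the contexts and the board first. We then draw the $Y_t^\ell$ independently with their prescribed means, and set $W_t^\ell=Y_t^\ell D_t^\ell$ in pad slots. In particular, under $Q_z$ the joint law of the contexts, the board, and the output does not depend on $z$.

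For a board prefix $u$, define

$$L^\ell(u,w)=2^TQ_z(W^\ell=w\mid u).$$

The conditional probability of $u$ given the inputs is a product of one factor for each party, and it is the same under $P_z$ and $Q_z$. Therefore,

$$\Pr(u\mid w^1,w^2)=Q_z(u)\,L^1(u,w^1)\,L^2(u,w^2).\tag{8}$$

Moreover, $L^\ell$ starts at 1 and changes only when party $\ell$ posts.

### D. The Board Reveals Little About the Inputs

The separation of heavy and light slots in the next proof is in the spirit of the lifting arguments of [13].

**Lemma 3.** *Suppose that $B\le T^2$. Put*

$$H_0=\frac{200(B+\kappa^2T)}d+800,\qquad\Lambda=H_0\ln(2T+2)+d+1.$$

*Averaged over $z$, the $Q_z$-probability that $L^\ell(u,W^\ell)>e^\Lambda$ for some $\ell$ and some prefix $u$ of the board is at most $12T^3e^{-d/150}$.*

*Proof.* Fix $\ell$ and drop it from the notation. Let $u$ be the prefix of a fixed length, or the whole board if it is shorter. We use the description of $Q_z$ in which the $D_t$ are fair coins. Let $\nu$ be the conditional law of the party's vectors $\xi=(\xi_1,\dots,\xi_T)$ given $u$. It does not depend on $z$. Put $Z=2^{dT}\nu(\xi)$.

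*Step 1: $Z$ is rarely large.* For each bit of $u$ posted by this party, take twice its conditional probability given $\xi$ and the preceding board. Let $F(u,\xi)$ be the product of these factors, and let $\bar F(u)$ be its average over uniform $\xi$. Bayes' rule gives $Z=F/\bar F$.

A control bit contributes a factor of at most 2, and $D_t$ contributes 1. A sign $\sigma_t$ contributes $1-\kappa\phi_t\sigma_t$, whose conditional mean is at most $1+\kappa^2$. Thus $\mathbb EF\le e^{B+\kappa^2T}$.

Also, $Q_z(u)/\bar F(u)$ is the probability of $u$ if this party were to post only fair coins. Hence $\mathbb E[1/\bar F]\le1$. Two applications of Markov's inequality give

$$\Pr\big(Z>e^{B+\kappa^2T+2d}\big)\le2e^{-d}.\tag{9}$$

*Step 2: few slots are heavy.* Let $\lambda_t=2^d\nu(\xi_t|\xi_{<t})$, so that $Z=\prod_t\lambda_t$. Call slot $t$ *heavy* if $\lambda_t>e^{d/100}$, and *light* otherwise. Let $H$ be the number of heavy slots.

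Given $(u,\xi_{<t})$, at most an $e^{-d/100}$ fraction of the cube makes $t$ heavy. Hence

$$\mathbb E\big[\lambda_t^{-1}e^{(d/200)\mathbb 1(t\text{ heavy})}\,\big|\,u,\xi_{<t}\big]\le1+e^{-d/200}.$$

Since $T\le e^{d/200}$, this gives $\mathbb E[Z^{-1}e^{dH/200}]\le e$. By Markov's inequality and (9), $\Pr(H>H_0)\le3e^{-d}$.

*Step 3: light slots are almost unbiased.* Let $\mathcal T$ be the set of pad slots for which this party's $D_t$ appears in $u$. For $t\in\mathcal T$, the indicator $\phi_t$ is a function of $(u,\xi_{\le t})$. Given $(u,\xi_{<t})$, consider the following function of $\xi_t$:

$$h_t(\xi_t)=\nu(\xi_t|\xi_{<t})\,\phi_t\,\mathbb 1(t\text{ light}).$$

It satisfies the hypotheses of Lemma 2 and is independent of $z$. Call $t$ *biased* if $|\sum h_tg_z|>1/T$. This property is determined by $(z,u,\xi_{<t})$. The probability that some slot is biased is at most $2Te^{-d/150}$.

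*Step 4: counting.* Let $\mathcal G$ be the event that $H\le H_0$ and no slot is biased. Fix $z$, $u$, and $y\in\{\pm1\}^{\mathcal T}$. Reveal the pairs $(\xi_t,Y_t)$ in order. Given the past, $\xi_t$ has law $\nu(\cdot|\xi_{<t})$. If $t\in\mathcal T$ is not biased, the conditional probability that it is light and $Y_t=y_t$ is at most $(1+1/T)/2$.

There are at most $(T+1)^{H_0}$ possible sets of heavy slots. Summing over them gives

$$Q_z(Y_{\mathcal T}=y,\ \mathcal G\mid u)\le e\,(2T+2)^{H_0}\,2^{-|\mathcal T|}.$$

Given $u$, the vectors $W_{\mathcal T}$ and $Y_{\mathcal T}$ determine each other, and the remaining coordinates of $W$ are independent fair signs. Thus, when $Y_{\mathcal T}=y$, we have $L=2^{|\mathcal T|}Q_z(Y_{\mathcal T}=y\mid u)$. At most $2^{|\mathcal T|}e^{-\Lambda}$ values of $y$ give $L>e^\Lambda$. Consequently,

$$Q_z(L>e^\Lambda,\ \mathcal G\mid u)\le e^{1-\Lambda}(2T+2)^{H_0}=e^{-d}.$$

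The total probability is at most $4e^{-d}+2Te^{-d/150}\le3Te^{-d/150}$. A union bound over the two parties and at most $2T^2$ prefix lengths completes the proof. □

### E. Completing the Proof

Let

$$I_0=\min\left\{T,\ \frac{(B+\kappa^2T)\ln T}d+d\right\}.$$

We modify the simulation so that its transcript $\Pi$ satisfies

$$I_{P_z}(\Pi;W^1,W^2)\le C_1I_0\tag{10}$$

for an absolute constant $C_1$. Stopping a protocol when it has revealed too much is related to the information odometer of [14].

First suppose that $I_0<T$, which implies $B\le T^2$. Before posting a bit, party $\ell$ checks whether that bit would make $L^\ell$ exceed $e^\Lambda$. If so, it posts the symbol $\bot$ instead, and the protocol stops. If the protocol never stops in this way, party 1 appends 1 if the output of user 1 is successful, and 0 otherwise.

Each value of $\Pi$ is a prefix $u$ of the original board followed by one of three symbols. By (8), its probability given any inputs is at most $e^{2\Lambda}Q_z(u)$. The sum of $Q_z(u)$ over all prefixes is at most $B+2T+1$. Comparing with the normalized reference measure gives

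$$I_{P_z}(\Pi;W^1,W^2)\le2\Lambda+\ln\big(3(B+2T+1)\big).$$

This implies (10), since $\ln T\le d$.

If $I_0=T$, we append the success bit without any stopping rule. Then (10) follows from $H(W^1,W^2)\le2T\ln2$.

Let $\mathcal A$ be the event that the last symbol is $\bot$ or 1. The original and modified simulations agree until $\bot$ is posted, so the true success probability is at most $P_z(\mathcal A)$.

Under $Q_z$, the original output is independent of $z$. Apply Lemma 2 to $h(\xi)=2^{-d}\pi_{\hat\theta}(m|\xi/2)$ for each $m$, and use Lemma 3 for the stopping event. For large $d$,

$$\mathbb E_z\,Q_z(\mathcal A)\le(12T^3+2M)e^{-d/150}\le\tfrac14e^{-d/200}.$$

Hence $Q_z(\mathcal A)\le e^{-d/200}$ for at least three quarters of the vectors $z$.

Choose $\rho=\min\{\kappa,\sqrt{d/(1600C_1I_0)}\}$, which does not depend on the protocol. Data processing gives $P_z(\mathcal A)\ln(1/Q_z(\mathcal A))\le D(P_\Pi\|Q_\Pi)+\ln2$. For the vectors $z$ above, Fact 1 and (10) then yield

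$$P_z(\mathcal A)\le\frac{200}d\big(C_1\rho^2I_0+\ln2\big)\le\frac14.$$

The success probability, averaged over $z$, is therefore at most $1/2$. This remains true after averaging over the conditioned variables, so it holds for some fixed $z$. Finally, since $\kappa\le1$,

$$\rho\ge\frac c{\sqrt{\ln T}}\min\left\{\kappa,\ \sqrt{\frac dT}+\frac d{\sqrt{B+\kappa^2T}}\right\}.$$

Combining this with (7) proves the theorem. □

## Appendix C: Proof of Corollary 1

Put $\kappa_*=d/\sqrt{B+d\sqrt T}$. Then $\varepsilon^*=\max\{\sqrt{d/T},\kappa_*\}$, and $\kappa_*\le1$ because $T\ge d^2$.

For every $\kappa$, the number $\psi=\psi(\kappa)$ satisfies $\psi\le\kappa$, and hence $\psi^2(B+\psi^2T)\le d^2$. This gives $\psi^2B\le d^2$ and $\psi^2d\sqrt T\le d^2$. Adding these inequalities shows that $\psi^2\le2\kappa_*^2$. The upper bound now follows from Theorem 1.

For the lower bound, Theorem 2 with $\kappa=1$ gives the term $\sqrt{d/T}$. Since $\kappa_*^2T\le d\sqrt T$, we have $d/\sqrt{B+\kappa_*^2T}\ge\kappa_*$. Theorem 2 with $\kappa=\kappa_*$ therefore gives the term $\kappa_*$. The loss is nonnegative, so these bounds in probability imply the bound in expectation. □
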